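\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}

\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\Qcsp}{QCSP}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EqOr}[1]{\mathrm{EqOr}_{#1}}
\newcommand{\fe}{\forall\exists\wedge}
\newcommand{\Lg}{\exists^{\uparrow}}
\newcommand{\ord}{\mathrel{\lhd}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[An Elementary Proof for Dually-Closed Temporal QCSPs]{An Elementary Proof of the Tractability Frontier for Dually-Closed Temporal QCSPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A temporal language consists of finitely many relations that are first-order definable in the ordered rationals. It is dually-closed if reversing the order does not change the set of relations it defines primitively positively. Wrona proved that the Quantified Constraint Satisfaction Problem (QCSP) of a dually-closed temporal language is in P if the language is Guarded Ord-Horn, and is NP-hard or coNP-hard otherwise.

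We give a short proof of this theorem by explicit definitions. It quotes the Guarded Ord-Horn algorithm and the classification of equality QCSPs, both of which the original proof also relies on. It uses no polymorphisms, no Ramsey theory, and none of the classifications of temporal CSPs, positive temporal QCSPs or Ord-Horn QCSPs.
\end{abstract}

\maketitle

\section{Introduction}

A complexity classification settles infinitely many decision problems at once, and its proof should show where the hardness comes from. Constraint satisfaction is a standard setting for such results. For a relational structure $\Gamma$, the problem $\Csp(\Gamma)$ asks whether an existentially quantified conjunction of atomic formulas holds in $\Gamma$. In $\Qcsp(\Gamma)$ the variables may also be quantified universally.

We consider \emph{temporal languages}, whose relations are first-order definable in $(\Q;<)$. Bodirsky and K\'ara~\cite{BK10} showed that each of their CSPs is in P or NP-complete. For their QCSPs, the following special cases are the background of this paper.
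\begin{enumerate}
\item \emph{Equality languages} were classified by Bodirsky and Chen~\cite{BC10}. Zhuk, Martin and Wrona~\cite{ZMW23} later showed that the coNP-hard case of that classification is PSPACE-complete.
\item \emph{Positive languages}, which are defined using $\wedge$, $\vee$ and $\leq$, were classified by Charatonik and Wrona~\cite{CW08a,CW08b}.
\item Among \emph{Ord-Horn languages}, Chen and Wrona~\cite{CW12} identified the tractable Guarded Ord-Horn class. Wrona~\cite{Wro14} proved coNP-hardness for all other dually-closed Ord-Horn languages. Rydval, Semani\v{s}inov\'a and Wrona~\cite{RSW24} have since obtained a dichotomy for all Ord-Horn languages.
\end{enumerate}

In~\cite{Wro21}, Wrona proved that every dually-closed temporal language is Guarded Ord-Horn or has an NP-hard or coNP-hard QCSP. We know of no other proof. His argument starts from the classification of temporal CSPs, which leaves open the languages with a constant polymorphism. For these it analyses the unary operations on $\Q$, with the help of Ramsey's theorem and Cameron's theorem~\cite{Cam76}, and then treats the resulting operations one at a time. Each case ends in a hard relation or in one of the three classes above.

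Our contribution is a shorter proof of the same theorem that needs far less. From the work above we use only the result of~\cite{BC10} and the algorithm of~\cite{CW12}. The argument of~\cite{Wro21} deliberately keeps to primitive positive definitions. We allow universal quantifiers in definitions, and then it is enough to sort languages by the \emph{binary} relations they define.
\begin{itemize}
\item If $<$ or $\leq$ is definable, then so is the quantifier ``for all sufficiently large $z$''. It supports an induction on arity which gives NP-hardness, unless the injective tuples of each definable relation are determined by its binary projections. In the latter situation, a relation of least arity that is not Guarded Ord-Horn gives coNP-hardness.
\item If no order is definable but $\neq$ is, then either we have an equality language or parameters simulate $<$ on an interval. The same NP-hardness result then applies.
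\item If none of the three is definable, then a relation of least arity that is neither empty nor a conjunction of equalities has one of two forms, and both are NP-hard.
\end{itemize}
Constant polymorphisms and positive languages need no separate treatment. Where a step adapts an earlier idea or reproves a known statement, we say so next to it.

\subsection{Outline.}
Section~\ref{sect:prelim} fixes notation, and Section~\ref{sect:partial} states the two results that we quote. Section~\ref{sect:order} gives two hardness reductions and applies them to languages that define an order. Section~\ref{sect:noorder} handles the other languages. The theorem is assembled in Section~\ref{sect:class}.

\section{Preliminaries}
\label{sect:prelim}

A tuple is \emph{injective} if its entries are pairwise distinct, and \emph{increasing} if they strictly increase. All reductions are polynomial-time many-one reductions.

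\subsection{Formulas and definability.}
A \emph{$\fe$-formula} over $\Gamma$ is built from atomic formulas, including equalities, using $\wedge$, $\exists$ and $\forall$. It is \emph{primitive positive (pp)} if $\forall$ does not occur. Throughout, ``$\Gamma$ \emph{defines} $R$'' and ``$R$ is \emph{definable}'' refer to $\fe$-formulas. Definable relations are closed under intersection, projection, and permuting or identifying variables.

A relation \emph{entails} a formula if all its tuples satisfy that formula. A formula is \emph{satisfiable in} a relation if some tuple of the relation satisfies it.

\subsection{Temporal languages and duals.}
A \emph{temporal relation} is a relation first-order definable in $(\Q;<)$. A \emph{temporal language} is a structure on $\Q$ with finitely many relations, all of them temporal. Membership of a tuple in a temporal relation depends only on the order type of the tuple. Hence there are finitely many temporal relations of each arity, and we may move the entries of a tuple freely as long as we keep its order type. The binary temporal relations are $\emptyset$, $=$, $\neq$, $<$, $>$, $\leq$, $\geq$ and $\Q^2$.

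The \emph{dual} of $R$ is $\overline{R}=\{-t \mid t\in R\}$. A temporal language is \emph{dually-closed} if it pp-defines the dual of each of its relations. (An equivalent formulation by polymorphisms is given in~\cite[Section~3.2]{Wro21}.) Dualizing every atom of a formula dualizes the relation it defines. So a dually-closed language that defines or pp-defines $R$ does the same for $\overline{R}$.

\subsection{QCSPs.}
The problem $\Qcsp(\Gamma)$ asks whether a given $\fe$-sentence is true in $\Gamma$, and $\Csp(\Gamma)$ is its restriction to pp-sentences. Inputs can be put in prenex form. Equality atoms do not affect hardness: if the later of two distinct equated variables is universal, the sentence is false, and otherwise that variable can be substituted away. Replacing atoms by their definitions gives the following standard fact, which we use without further mention.

\begin{lemma}
Let $\Gamma,\Delta$ be temporal languages. If $\Gamma$ defines every relation of $\Delta$, then $\Qcsp(\Delta)$ reduces to $\Qcsp(\Gamma)$. The same holds for pp-definitions and CSPs.
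\end{lemma}

\subsection{A quantifier for large values.}
The symbol $\ord$ always stands for one of $<$ and $\leq$. Let $\phi(x_1,\ldots,x_n,z)$ define a temporal relation. For fixed $x_1,\ldots,x_n$, it has the same truth value at all $z>\max_i x_i$. We write $\Lg z\,\phi$ for ``$\phi$ holds for all sufficiently large $z$''. This is equivalent to each of
\[
\exists z\,(x_1<z\wedge\cdots\wedge x_n<z\wedge\phi)
\qquad\text{and}\qquad
\forall w\,\exists z\,(w\leq z\wedge\phi).
\]
Thus $\Lg$ may be used in $\fe$-formulas whenever $\ord$ is available, and in pp-formulas whenever $<$ is available. The first of the two formulas also appears in~\cite[Lemma~4.2]{BCW14}.

\section{Partial Classifications}
\label{sect:partial}

We quote two theorems. Beyond them we assume only the NP-hardness of SAT and of Set Splitting with sets of size at most three~\cite{GJ79}.

\subsection{Equality languages.}
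A temporal language is an \emph{equality language} if its relations are Boolean combinations of equalities. It is \emph{negative} if each relation is a conjunction of equalities and of disjunctions of disequalities. Let
\[
I=\{(x,y,z)\in\Q^3\mid x=y\rightarrow y=z\},\qquad
\EqOr{n}=\{t\in\Q^n\mid t\text{ is not injective}\}.
\]

\begin{theorem}[{\cite[Theorem~5.5]{BC10}}]
\label{thm:eq}
Let $\Gamma$ be an equality language that is not negative. Then $\Qcsp(\Gamma)$ is NP-hard if all relations of $\Gamma$ can be written with $=$, $\wedge$ and $\vee$, and it is coNP-hard otherwise. In particular, $\Qcsp(\Q;\EqOr{n})$ is NP-hard for $n\geq3$, and $\Qcsp(\Q;I)$ is coNP-hard.
\end{theorem}

\subsection{Guarded Ord-Horn languages.}

\begin{definition}
The \emph{Guarded Ord-Horn (GOH) formulas} are generated as follows.
\begin{enumerate}
\item The formulas $x=y$, $x\leq y$, $(x_1\neq y_1\vee\cdots\vee x_p\neq y_p)$ and
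\begin{equation}
\label{eq:basic}
(x_1\neq x_2\vee\cdots\vee x_1\neq x_q)\vee x_1<y_1\vee(y_1\neq y_2\vee\cdots\vee y_1\neq y_r)
\end{equation}
are GOH.
\item A conjunction of GOH formulas is GOH.
\item If $\psi$ is GOH, then so is
$\bigwedge_{i=1}^m x_i\leq y_i\wedge\big(\bigvee_{i=1}^m x_i\neq y_i\vee\psi\big)$.
\end{enumerate}
A relation is GOH if it is the set of solutions of a GOH formula. A language is GOH if all its relations are.
\end{definition}

Negative equality languages are GOH by definition.

\begin{theorem}[\cite{CW12}]
\label{thm:goh}
For every GOH language $\Gamma$, the problem $\Qcsp(\Gamma)$ is in P.
\end{theorem}

\section{Languages that Define an Order}
\label{sect:order}

We begin with two families of hard relations. Each is specified only by a lower and an upper bound, so we will never have to compute a relation exactly.

\begin{lemma}
\label{lem:np}
Let $M(x,y,z)$ be a temporal relation that entails $x\geq\min(y,z)$. Suppose that $M$ contains all triples with $x>\min(y,z)$, or that it contains all triples with $x\in\{y,z\}$. Then $\Qcsp(\Q;M,\overline{M})$ and $\Csp(\Q;M,\overline{M},<)$ are NP-hard.
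\end{lemma}

\begin{proof}
Put $N(x,y_1,y_2,y_3):=\exists w\,(M(x,w,y_3)\wedge M(w,y_1,y_2))$. This relation entails $x\geq\min_i y_i$. Under the first assumption it holds whenever $x>\min_i y_i$. Under the second it holds whenever $x\in\{y_1,y_2,y_3\}$.

An instance of Set Splitting is a set $E$ of triples over $\{1,\ldots,n\}$. It asks for a $2$-colouring with no monochromatic triple. Let
\[
\Phi(a,b):=\exists y_1\ldots\exists y_n\bigwedge_{(i,j,k)\in E}\big(N(a,y_i,y_j,y_k)\wedge\overline{N}(b,y_i,y_j,y_k)\big).
\]
If a colouring exists, then $\Phi(a,b)$ holds for all $a,b$. Under the first assumption, represent the two colours by a number below $a$ and a number above $b$. Under the second, represent them by $a$ and $b$. Conversely, if $\Phi(a,b)$ holds for some $a<b$, then colouring $i$ according to whether $y_i\leq a$ splits every triple. So each of the sentences $\forall a\forall b\,\Phi$ and $\exists a\exists b\,(a<b\wedge\Phi)$ is true exactly when a colouring exists.
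\end{proof}

The next reduction encodes truth assignments by universal variables in the way Bodirsky and Chen~\cite{BC10} did for $I$.

\begin{lemma}
\label{lem:conp}
Let $T(u,v,x,y)$ be a temporal relation that entails $u=v\rightarrow x\leq y$. Suppose that $T$ contains some tuple with $u=v<x\leq y$, and all tuples with $u\neq v$ and $\max(u,v)<y<x$. Then $\Qcsp(\Q;T,\ord)$ is coNP-hard.
\end{lemma}

\begin{proof}
Put $S(u,v,x,y):=\exists x'\exists y'\,(T(u,v,x',y')\wedge x\ord x'\wedge y'\ord y)$. This relation still entails $u=v\rightarrow x\leq y$. If $\max(u,v)<\min(x,y)$, then $S$ holds in each of the following cases:
\begin{itemize}
\item $u\neq v$: take $y'$ just below $y$, and $x'$ large;
\item $u=v$ and $x<y$: take suitable $x'\leq y'$ strictly between $x$ and $y$.
\end{itemize}

Consider a CNF formula with variables $1,\ldots,n$ and clauses $C_1,\ldots,C_m$. View a clause as the set of pairs $(i,e)$ such that giving variable $i$ the value $e\in\{0,1\}$ satisfies it. We claim that the formula is unsatisfiable if and only if
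\[
\exists c_0\,\Lg c_1\,\forall y_1\ldots\forall y_n\,\exists p_m\,\Lg p_0\,\exists p_1\ldots\exists p_{m-1}
\bigwedge_{j=1}^m\ \bigwedge_{(i,e)\in C_j}S(y_i,c_e,p_{j-1},p_j).
\]
If $(e_1,\ldots,e_n)$ is a satisfying assignment, then the values $y_i=c_{e_i}$ force $p_0\leq p_1\leq\cdots\leq p_m$. This fails for large $p_0$, so the sentence is false.

Suppose that the formula is unsatisfiable, and take any $c_0<c_1$ and any $y_1,\ldots,y_n$. The equalities $y_i=c_e$ describe a partial truth assignment. So some clause $C_j$ has $y_i\neq c_e$ for all $(i,e)\in C_j$. Choose $p_m$ above all values so far. For any $p_0>p_m$ we can choose the other $p_k$, also above $c_1,y_1,\ldots,y_n$, so that
\[
p_j<\cdots<p_m<p_0<\cdots<p_{j-1}.
\]
Every constraint then falls under one of the two cases above.
\end{proof}

The following notion organizes the rest of the proof.

\begin{definition}
A temporal relation $R(x_1,\ldots,x_n)$ with $n\geq2$ is \emph{ascending} if for all $i<j$ the inequality $x_i<x_j$ is satisfiable in $R$. An \emph{obstruction} is an ascending relation that contains no increasing tuple.
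\end{definition}

Our main step turns any obstruction into a relation as in Lemma~\ref{lem:np}. For the strict order, Bodirsky and Rydval~\cite[Theorem~6.6]{BR23} obtained a closely related statement using polymorphisms. The argument below is direct and treats $<$ and $\leq$ together.

\begin{lemma}
\label{lem:obstruction}
If $R$ is an obstruction, then $(\Q;R,\overline{R},\ord)$ defines a relation $M$ with
\begin{equation}
\label{eq:min}
x>\min(y,z)\ \Longrightarrow\ M(x,y,z)\ \Longrightarrow\ x\geq\min(y,z).
\end{equation}
If $\ord$ is $<$, the definition can be chosen primitive positive.
\end{lemma}

\begin{proof}
Let $\mathcal{R}$ consist of the relations definable in $(\Q;R,\overline{R},\ord)$, where we admit only pp-definitions if $\ord$ is $<$. Then $\mathcal{R}$ is closed under pp-definitions, duals and $\Lg$. Suppose that no $M\in\mathcal{R}$ satisfies~\eqref{eq:min}.

\smallskip
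\noindent\emph{Claim. If $S\in\mathcal{R}$ is ascending, $a<b$ and $c<d$, then $x_a<x_b\wedge x_c<x_d$ is satisfiable in $S$.}
\smallskip

Suppose that it is not. Then the relation
\[
T(x,y,u,v):=\exists x_1\ldots\exists x_n\,\big(S(x_1,\ldots,x_n)\wedge x_a\ord x\wedge y\ord x_b\wedge x_c\ord u\wedge v\ord x_d\big)
\]
entails $x\geq y\vee u\geq v$.

First let $a=c$. Some tuple of $S$ has $x_a<x_d$, and it must have $x_b\leq x_a<x_d$. Given $y<x$ and any $z$, move $x_a,x_b$ into the interval $(y,x)$ and make $x_d$ large. This shows that $T(x,y,x,z)$ holds whenever $y<x$. By symmetry it holds whenever $z<x$. So it satisfies~\eqref{eq:min}, a contradiction. This proves the claim for $a=c$. Applying this case to the ascending relation $\overline{S}(x_n,\ldots,x_1)$ proves the claim for $b=d$.

In the remaining case we may assume $b<d$, so that $a<d$. The two cases already proved supply two tuples of $S$.
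\begin{itemize}
\item One has $x_a<x_d$ and $x_c<x_d$, and therefore $x_b\leq x_a$. So $x_d$ is above $x_a,x_b,x_c$. Hence $T$ holds whenever $y<\min(x,u)$: move $x_a,x_b,x_c$ between these two numbers and make $x_d$ large.
\item The other has $x_a<x_b$ and $x_a<x_d$, and therefore $x_d\leq x_c$. So $x_a$ is below $x_b,x_c,x_d$. Hence $T$ holds whenever $\max(y,v)<u$: move $x_b,x_c,x_d$ between these two numbers and make $x_a$ small.
\end{itemize}
Now put
\[
M(x,y,z):=\Lg p\,\Lg q\,\exists w\,\big(T(x,y,p,w)\wedge T(x,z,w,q)\big),
\]
and let $\max(x,y,z)<p<q$. If $y<x$, then any $w>q$ is a witness. If $z<x$, then any $w$ with $\max(x,y,z)<w<p$ is a witness. If $x<\min(y,z)$, a witness would satisfy $p\geq w\geq q$, which is impossible. So $M$ satisfies~\eqref{eq:min}. This contradiction proves the claim.

\smallskip
We now show by induction on $n$ that every $n$-ary ascending $S\in\mathcal{R}$ contains an increasing tuple, which contradicts $R\in\mathcal{R}$. The case $n=2$ is the definition. Let $n\geq3$. By the claim, adding a conjunct $x_i\ord x_{i+1}$ to an ascending relation of $\mathcal{R}$ leaves it ascending. Adding these conjuncts one at a time, we may assume that $S$ entails $x_1\leq\cdots\leq x_n$. For $i<j<n$, the claim gives a tuple of $S$ with $x_i<x_j$ and $x_{n-1}<x_n$. In this tuple $x_n$ is above all other entries. Hence $\Lg x_n\,S(x_1,\ldots,x_n)$ is ascending. By induction it contains an increasing tuple, and then so does $S$.
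\end{proof}

Lemmas~\ref{lem:np} and~\ref{lem:obstruction} together give the following.

\begin{corollary}
\label{cor:obstruction}
If $R$ is an obstruction, then $\Csp(\Q;R,\overline{R},<)$ and $\Qcsp(\Q;R,\overline{R},\leq)$ are NP-hard.
\end{corollary}

We turn to languages without obstructions. The next lemma reproves the part of Wrona's Ord-Horn dichotomy~\cite{Wro14} that we need. The formula for $I$ in Case~1 is adapted from~\cite[Theorem~13]{Wro21}.

\begin{lemma}
\label{lem:guarded}
Let $\Gamma$ be a dually-closed temporal language that defines $<$ or $\leq$, and defines no obstruction. If $\Gamma$ is not GOH, then $\Qcsp(\Gamma)$ is coNP-hard.
\end{lemma}

\begin{proof}
By permuting coordinates, the absence of obstructions gives:
\begin{itemize}
\item[(P)] A nonempty definable relation contains an injective tuple $s$ as soon as each inequality $x_i<x_j$ true of $s$ is satisfiable in it.
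\end{itemize}
Let $R$ be a definable relation of least arity that is not GOH. Some tuple $t\notin R$ satisfies every GOH formula entailed by $R$. Otherwise we could exclude each order type outside $R$ by one such formula, and $R$ would be their conjunction. We regard $t$ as an assignment to the variables of $R$. A \emph{block} is a maximal set of variables on which $t$ is constant.

Let $\theta$ be a partition of the variables that refines the partition into blocks. Let $R_\theta$ arise from $R$ by identifying the variables within each class. The variables of $R_\theta$ are thus the classes, and $t$ gives each of them a value. A \emph{conflict} of $\theta$ is a pair $(x,y)$ of distinct classes such that $R_\theta$ entails $x\leq y$ while $t(x)\geq t(y)$. The choice of $t$ has three consequences.
\begin{itemize}
\item[(a)] \emph{The partition into singletons has no conflict.} Let $(x,y)$ be one. Since $x\leq y$ is GOH, we have $t(x)=t(y)$. By minimality, $R$ with $y$ replaced by $x$ is given by a GOH formula $\psi$. Then $R$ entails the GOH formula $x\leq y\wedge(x\neq y\vee\psi)$, which $t$ violates.
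\item[(b)] \emph{Every $R_\theta$ is nonempty, and the partition into blocks has a conflict.} Some tuple of $R$ is constant on every block, since otherwise $R$ entails a disjunction of disequalities that $t$ violates. If $\theta$ is the partition into blocks, then $t$ is an injective tuple outside $R_\theta$, so (P) yields a conflict.
\item[(c)] \emph{If $A,B$ are blocks with $t(A)\geq t(B)$, then some $s\in R$ is constant on $A$ and on $B$ and has $s(A)\geq s(B)$.} For $A=B$ this follows from (b). For $A\neq B$, if there is no such $s$, then $R$ entails a formula of the form~\eqref{eq:basic} that $t$ violates.
\end{itemize}

Choose a partition $\theta$ that has a conflict while none of its proper refinements does. Call a class \emph{large} if it has at least two elements. By (a) there is a large class. Splitting any large class into two parts $u,v$ gives a partition $\theta'$ without conflicts, which means that
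\begin{equation}
\label{eq:split}
p<q\text{ is satisfiable in }R_{\theta'}\text{ for all distinct classes }p,q\text{ with }t(p)\leq t(q).
\end{equation}
Passing from $R,t$ to $\overline{R},-t$ merely reverses all conflicts. This is the duality used in the two cases below.

\smallskip
\noindent\emph{Case 1: for some conflict $(x,y)$ of $\theta$, one of $x,y$ is large and $x=y$ is satisfiable in $R_\theta$.}
By duality assume that $x$ is large. Split it into $u,v$, and let $T(u,v,y)$ be the projection of $R_{\theta'}$. Then $T$ entails $u=v\rightarrow u\leq y$ and contains the constant triples. By~\eqref{eq:split} and (P), it contains all triples with $u\neq v$ and $y<\min(u,v)$.

The formula $T(u,u,y)$ defines either $u=y$ or $u\leq y$. In the second case $\leq$ is definable, and we add the conjunct $y\leq u$ to $T$. Either way, $T$ now entails $u=v\rightarrow v=y$ and still contains the triples listed above. It follows that
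\[
\exists y\exists y'\,\big(T(u,v,y)\wedge T(u,v,y')\wedge\overline{T}(y,y',z)\big)
\]
defines $I(u,v,z)$. Indeed, for $u=v$ it holds exactly when $z=v$. For $u\neq v$, any distinct $y,y'$ below $u,v,z$ are witnesses. So $\Qcsp(\Gamma)$ is coNP-hard by Theorem~\ref{thm:eq}.

\smallskip
\noindent\emph{Case 2: there is no such conflict.}
For a conflict $(x,y)$, let $[x,y]$ be the set of classes $w$ such that $R_\theta$ entails $x\leq w\leq y$. Choose a conflict for which this set is minimal under inclusion.

There is a large class $w\notin\{x,y\}$. Otherwise one of $x,y$ is large, and (c), applied to the blocks containing $x$ and $y$, gives a tuple of $R_\theta$ with $x\geq y$. That tuple has $x=y$, which puts us in Case~1.

Moreover, $w\notin[x,y]$. Otherwise $(x,w)$ or $(w,y)$ is a conflict, because $t(x)\geq t(y)$. Minimality gives $y\in[x,w]$ or $x\in[w,y]$, respectively. So $R_\theta$ entails $w=y$ or entails $w=x$. In one of its two orders, this pair is a conflict as in Case~1.

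Hence $R_\theta$ has a tuple with $w<x\leq y$ or with $x\leq y<w$. By duality assume the former. Split $w$ into $u,v$, and let $T(u,v,x,y)$ be the projection of $R_{\theta'}$. Then $T$ entails $u=v\rightarrow x\leq y$ and has a tuple with $u=v<x\leq y$. This tuple satisfies $u<x$, $u<y$, $v<x$ and $v<y$. Each of $u<v$, $v<u$ and $y<x$ is satisfiable in $T$ by~\eqref{eq:split}. By (P), $T$ contains all tuples with $u\neq v$ and $\max(u,v)<y<x$. So $\Qcsp(\Gamma)$ is coNP-hard by Lemma~\ref{lem:conp}.
\end{proof}

\section{Languages that Define No Order}
\label{sect:noorder}

Suppose first that $\neq$ is definable. We recover $<$ on an interval by means of parameters. The parameters are then removed by the usual argument for adding constants to a core~\cite{BJK05}.

\begin{lemma}
\label{lem:neq}
Let $\Gamma$ be a dually-closed temporal language that defines $\neq$ but not $<$. Then $\Gamma$ is an equality language or $\Qcsp(\Gamma)$ is NP-hard.
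\end{lemma}

\begin{proof}
Let $L_m$ be the least definable relation containing $(1,\ldots,m)$. Its tuples are injective, because $\neq$ is definable. By minimality, every subsequence of length $k$ of a tuple in $L_m$ lies in $L_k$. Identify a permutation $\pi\in S_m$ with the tuple $(\pi(1),\ldots,\pi(m))$, and let $G_m=S_m\cap L_m$.

If a definable relation $\Phi$ contains $\pi\in S_m$, then it contains $\sigma\pi$ for all $\sigma\in G_m$. This is because the formula $\Phi(x_{\pi(1)},\ldots,x_{\pi(m)})$ holds at $(1,\ldots,m)$, and hence on all of $L_m$. Taking $\Phi=L_m$ shows that $G_m$ is a group. Taking $\sigma=\pi^{-1}$ then shows:
\begin{itemize}
\item[(i)] A definable relation that meets $L_m$ contains the increasing tuples.
\end{itemize}

If $G_m=S_m$ for all $m$, then a definable relation with one injective tuple contains all injective tuples. Applying this after identifying variables shows that $\Gamma$ is an equality language. So fix $n$ with $G_n\neq S_n$. We claim:
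\begin{itemize}
\item[(ii)] Let $\bar a$ and $\bar b$ each have length at least $n$, and let $(\bar a,\bar b)$ be increasing. If $(\bar a,x,\bar b)\in L_m$, then $(\bar a,x,\bar b)$ is increasing.
\end{itemize}
Suppose that $x$ is below the last entry of $\bar a$; the case where $x$ is above the first entry of $\bar b$ is symmetric. For $2\leq k\leq n$, take the last $k-1$ entries of $\bar a$, then $x$, then the first $n-k$ entries of $\bar b$. The order type of this subsequence is a permutation in $G_n$ that moves $k$ and fixes $k+1,\ldots,n$. Together with $S_{k-1}$, such a permutation generates $S_k$. Induction on $k$ gives $G_n=S_n$, a contradiction.

Since $G_n\neq S_n$, permuting the coordinates of $L_n$ gives a relation $R$ with no increasing tuple. Its binary projections are nonempty, are contained in $\neq$, and are neither $<$ nor $>$. So they all equal $\neq$, and $R$ is an obstruction. By Corollary~\ref{cor:obstruction}, it suffices to reduce $\Csp(\Q;R,\overline{R},<)$ to $\Qcsp(\Gamma)$.

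Given an instance, take two $n$-tuples $\bar a,\bar b$ of new variables and replace every constraint $x<y$ by $L_{2n+2}(\bar a,x,y,\bar b)$. Call the resulting formula $\Phi(\bar a,\bar b)$, and output
\[
\exists\bar a\,\exists\bar b\,\big(L_{2n}(\bar a,\bar b)\wedge\Phi(\bar a,\bar b)\big).
\]
A solution of the instance makes this true: put an increasing $\bar a$ below it and an increasing $\bar b$ above it. Conversely, if the sentence is true, then by (i) the formula $\Phi$ holds at an increasing tuple $(\bar a,\bar b)$. For each replaced constraint, apply (ii) first to $(\bar a,x,\bar b)$ and then to $((\bar a,x),y,\bar b)$. This gives $x<y$, so the witnesses of $\Phi$ solve the instance.
\end{proof}

In the last case we use a minimal-arity argument of the kind familiar from Rosenberg's description of maximal clones~\cite{Ros70}.

\begin{lemma}
\label{lem:none}
Let $\Gamma$ be a dually-closed temporal language that defines none of $<$, $\leq$ and $\neq$. Then $\Gamma$ is an equality language or $\Qcsp(\Gamma)$ is NP-hard.
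\end{lemma}

\begin{proof}
We first show:
\begin{itemize}
\item[$(*)$] No definable $T(x,y,u,v)$ contains $(1,2,3,4)$ and entails $x=y\rightarrow u=v$.
\end{itemize}
For such a $T$, consider
\[
\forall z\forall z'\,\exists u\exists v\exists w\,\big(T(x,y,u,v)\wedge\overline{T}(v,u,w,z)\wedge\overline{T}(v,u,w,z')\big).
\]
This holds when $x<y$, as we may take $\max(y,z,z')<w<u<v$. It fails when $x=y$, since then $u=v$ and so $z=w=z'$. It therefore defines $<$ or $\neq$, a contradiction.

Call a relation \emph{trivial} if it is empty or is a (possibly empty) conjunction of equalities. If $\Gamma$ is not an equality language, take a nontrivial definable relation $R$ of least arity $n$. By assumption $n\geq3$. The relation $R$ entails no equality between distinct variables, since otherwise projecting out one of them would leave it nontrivial. So every projection of $R$ to fewer coordinates, being trivial, contains all tuples.

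Call a pair of distinct variables \emph{free} if $R$ contains all tuples in which the two are equal. Identifying two variables of $R$ gives a nonempty trivial relation. So if a pair is not free, its equality forces the equality of another pair. These two pairs cover all $n$ variables, because proper projections contain all tuples.

If all pairs are free, then intersecting all coordinate permutations of $R$ gives $\EqOr{n}$, and Theorem~\ref{thm:eq} applies. Otherwise $n$ is $3$ or $4$.

Suppose that $n=4$. If $\{x,y\}$ is not free, then $x=y$ forces the other two variables $u,v$ to be equal. So no tuple with $x=y=u\neq v$ lies in $R$, and $\{x,u\}$ is not free either. Thus every pair that meets a non-free pair is non-free, and so no pair is free. Extend $(1,2,3)$ to a tuple of $R$. This tuple is injective, since an equality involving its last entry would force one among the first three. After reordering the coordinates, this contradicts $(*)$.

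So $n=3$. Write the relation as $R(x,y,z)$ with $\{y,z\}$ not free, so that $y=z$ forces $x=y=z$. In every injective tuple of $R$, the entry $x$ lies between $y$ and $z$. Otherwise, after dualizing and swapping $y,z$ as needed, $R$ has a tuple with $y<z<x$. Then $T(y,z,u,v):=R(u,y,z)\wedge R(v,y,z)$ contradicts $(*)$. It follows that $R$ entails $x\geq\min(y,z)$.

If $\{x,y\}$ were not free either, then by the same argument $z$ would also be the middle entry of every injective tuple. So $R$ would have no injective tuple and would entail $x=z$, which is impossible. Hence $\{x,y\}$ is free, and likewise $\{x,z\}$. Thus $R$ contains all triples with $x\in\{y,z\}$, and Lemma~\ref{lem:np} applies.
\end{proof}

\section{Classification}
\label{sect:class}

We can now prove the main theorem of~\cite{Wro21}.

\begin{theorem}
Let $\Gamma$ be a dually-closed temporal language. If $\Gamma$ is Guarded Ord-Horn, then $\Qcsp(\Gamma)$ is in P. If it is not, then $\Qcsp(\Gamma)$ is NP-hard or coNP-hard.
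\end{theorem}

\begin{proof}
The first statement is Theorem~\ref{thm:goh}. Suppose that $\Gamma$ is not GOH.

Assume that $\Gamma$ defines $<$ or $\leq$. If it also defines an obstruction, then $\Qcsp(\Gamma)$ is NP-hard by Corollary~\ref{cor:obstruction}. If it does not, then $\Qcsp(\Gamma)$ is coNP-hard by Lemma~\ref{lem:guarded}.

Assume that $\Gamma$ defines neither order. By Lemmas~\ref{lem:neq} and~\ref{lem:none}, $\Qcsp(\Gamma)$ is NP-hard or $\Gamma$ is an equality language. In the latter case $\Gamma$ is not negative, because it is not GOH, and Theorem~\ref{thm:eq} applies.
\end{proof}

\end{document}
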